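# Frequency Cascades in Fixed-Step Sup-MMD Descent: Lower Bounds for Uniform and Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sup-MMD, the supremum of the maximum mean discrepancy over shift-invariant kernels, was recently proposed as a regularizer for transport-based sampling. We prove lower bounds for its Wasserstein gradient descent with a fixed step $\eta$, an exact single-frequency critic, and infinitely many particles. For the uniform target on the circle, we cap the frequencies at $\Omega$, with $\eta\Omega^2$ small, and integrate a KL term of weight $\lambda$ exactly. If $0<\lambda<1/4$, every even start in a fixed smooth neighborhood of the target is driven to a two-cycle at a frequency above $\Omega/2$, and the loss converges to a value of order $\eta\Omega^2$. The threshold $1/4$ is sharp. Without a cap, for the same weights, arbitrarily small even perturbations at frequency one grow to a size independent of $\eta$. For the standard Gaussian target in any dimension, with no cap, no KL term and small $\eta$, every density within Wasserstein distance $c\eta^{3/4}$ of the target reaches a loss of at least $c\sqrt\eta$. An adaptive step restores convergence to this target from every start of finite KL divergence.

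## 1 Introduction

A sampler based on an integral probability metric finds a critic $f_k$ that separates the current distribution $\mu_k$ from the target $\nu$. It then moves the particles down the critic:

$$X_{k+1}=X_k-\eta\nabla f_k(X_k),\qquad X_k\sim\mu_k .$$

The paper *Deterministic Transport-Based Sampling via Wasserstein Gradient Flows*, cited below as [DTS], also optimizes the critic's Fourier frequencies. It calls the resulting metric Sup-MMD and uses it to regularize the KL flow.

Theorem 2 of [DTS] gives linear convergence for smooth objectives satisfying a Polyak-Łojasiewicz inequality. The error floor is $O(\eta)$ for unbiased gradients and zero for exact ones. The convergence rate with Sup-MMD is left there as future work. We give two examples in which a fixed step drives the critic to high frequencies.

1. **A sharp threshold for KL regularization.** Take the uniform target on the circle and a frequency cap $\Omega$ with $\eta\Omega^2$ small. For $0<\lambda<1/4$, the limiting loss is of order $\eta\Omega^2$ from every even start near the target in a smooth norm. If $\eta\Omega^{14}$ is small, this holds from every even start. For $\lambda>1/4$ the statement fails (Section 3).

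2. **A dimension-free lower bound.** For the standard Gaussian target and $\lambda=0$, no run with a small fixed step stays within $c\eta^{3/4}$ of the target in $W_2$ and within $c\sqrt\eta$ in Sup-MMD. No symmetry is needed (Section 4).

**Motivations**   An unsquared metric is not smooth at the target, so these examples do not contradict [DTS, Theorem 2], and some oscillation is expected. Its size is about $\eta|\omega|^2$, where $\omega$ is the selected frequency. One might hope that smooth data keep $\omega$ bounded, so that a richer kernel family costs nothing. Our results show that the iteration creates the high frequencies itself.

**Notations**   We write $\hat\mu(\omega)=\int e^{i\omega\cdot x}\mu(\mathrm dx)$ and $\mathbf T=\mathbf R/2\pi\mathbf Z$. A measure is *even* if it is invariant under $x\mapsto-x$. The set $\mathcal P_2^r(\mathbf R^d)$ consists of the probability densities with finite second moment, and $J_j$ is the Bessel function of order $j$.

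## 2 SUP-MMD DESCENT

For a shift-invariant kernel with spectral probability measure $\tau$, the squared MMD is $\int|\hat\mu-\hat\nu|^2\,\mathrm d\tau$. Maximizing over $\tau$ supported in a ball of radius $\Omega\le\infty$ gives

$$D_\Omega(\mu)=\sup_{0<|\omega|\le\Omega}|\hat\mu(\omega)-\hat\nu(\omega)|=\sup_{0<|\omega|\le\Omega,\ \theta}\int\cos(\omega\cdot x+\theta)\,\mathrm d(\mu-\nu).\tag{1}$$

On $\mathbf T$ the frequencies are integers. Let $P_t$ be the Wasserstein gradient flow of $\mathrm{KL}(\cdot\|\nu)$ run for time $t$. We discretize the flow of $D_\Omega+\lambda\mathrm{KL}(\cdot\|\nu)$ by

$$\mu_{k+1}=P_{\lambda\eta}\big[(id-\eta\nabla f_k)_\sharp\mu_k\big].\tag{2}$$

The following assumption is in force throughout.

**Assumption 1** (Exact critic)**.** *Each $f_k$ is a cosine attaining the supremum in (1) at $\mu_k$. Ties may be broken arbitrarily.*

**Remark 1.** *For $\lambda=0$, (2) is the infinite-particle form of Algorithm 1 in [DTS], with the kernel maximized exactly. For $\lambda>0$ we integrate the KL part exactly, so no error comes from the score. If the loss is zero, every cosine is a maximizer and the run continues. If one prefers to stop there, our results apply to all runs that never stop.*

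## 3 EXAMPLE 1: UNIFORM TARGET WITH KL REGULARIZATION

Let $\nu$ be uniform on $\mathbf T$. Then $P_t$ is the heat semigroup, which on its own converges to $\nu$ exponentially fast.

**Theorem 1.** *For every $\lambda>0$ with $\lambda\ne1/4$, there is $\epsilon>0$ such that the following holds whenever $\Omega\ge1$ and $\eta\Omega^2\le\epsilon$.*

1. *Let $\lambda<1/4$. Suppose that $\mu_0$ is even and that*
$$\sum_{m\ge1}m^5|\hat\mu_0(m)|\le\epsilon\qquad\text{or}\qquad\eta\Omega^{14}\le\epsilon^3.\tag{3}$$
*Then the critics eventually alternate between $\cos nx$ and $-\cos nx$ for some $n\in(\Omega/2,\Omega]$, and*
$$\frac{\eta\Omega^2}{17}\le\lim_{k\to\infty}D_\Omega(\mu_k)\le\frac{\eta\Omega^2}{3}.$$

2. *Let $\lambda>1/4$. The run from $\mu_0=(1+\frac\eta2\cos x)\nu$, which satisfies (3), uses only frequency one. It has $D_\Omega(\mu_k)\le\eta/3$ for all $k$.*

Appendix A contains the proof. The neighborhood in the first condition of (3) depends on neither $\eta$ nor $\Omega$. With $\Omega=\sqrt{\epsilon/\eta}$, every even start in it has limiting loss at least $\epsilon/17$, however small the step.

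**Frequency doubling.**   The threshold has a simple source. Put $a=\eta n^2$. Alternating steps at frequency $n$ make $\hat\mu(n)$ oscillate between approximately $\pm a/4$. Two opposite Euler steps do not cancel: their composition is $x-\frac{a^2}{2n}\sin 2nx+O(a^3/n)$. This adds about $a^2/2$ to $\hat\mu(2n)$, while diffusion removes a fraction $8\lambda a$ of it. The harmonic therefore tends to about $a/(16\lambda)$, which exceeds $a/4$ exactly when $\lambda<1/4$. The critic then moves to a higher frequency and the process repeats.

Without a cap, this mechanism produces an excursion of constant size.

**Theorem 2.** *Let $0<\lambda<1/4$ and $\Omega=\infty$. There are $\epsilon,C>0$, depending only on $\lambda$, with the following property. If $\mu_0$ is even and the first frequency $n$ satisfies $6D_\infty(\mu_0)\le\eta n^2\le\epsilon$, then $D_\infty(\mu_k)\ge\epsilon/16$ for some $k\le C/\eta$.*

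Appendix B contains the proof.

**Example 1.** *For $\eta\le\epsilon$, Theorem 2 applies to $\mu_0=(1+2t\cos x)\nu$ for every $0<t\le\eta/6$.*

## 4 EXAMPLE 2: GAUSSIAN TARGET

Let $\nu=\gamma$ be the standard Gaussian on $\mathbf R^d$, and take $\lambda=0$ and $\Omega=\infty$. The update preserves absolute continuity, so maximizers exist by the Riemann-Lebesgue lemma.

**Theorem 3.** *There are absolute constants $\delta,\eta_0>0$ such that, for every $d$, every $\eta\le\eta_0$ and every $\mu_0\in\mathcal P_2^r(\mathbf R^d)$,*

$$W_2^2(\mu_0,\gamma)\le\delta\eta^{3/2}\quad\Longrightarrow\quad\sup_kD_\infty(\mu_k)>\delta\sqrt\eta .$$

*Consequently, from every $\mu_0\in\mathcal P_2^r(\mathbf R^d)$, infinitely many iterates satisfy $W_2^2(\mu_k,\gamma)>\delta\eta^{3/2}$ or $D_\infty(\mu_k)>\delta\sqrt\eta$.*

Appendix C contains the proof. Near the target, the iteration decreases $W_2^2-\eta D_\infty$. Since $W_2^2$ is nonnegative, this eventually forces the loss up.

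**Convergence with normalized steps**   The obstruction disappears when the step is allowed to depend on the critic and the loss.

**Proposition 1.** *Let $\kappa=\mathrm{KL}(\mu_0\|\gamma)<\infty$. Use the step $\eta_k=D_\infty(\mu_k)/(4+4|\omega_k|^2)$, where $\omega_k$ is the frequency of $f_k$. Then $\sum_kD_\infty(\mu_k)^4\le11\kappa(\kappa+2)$, so the loss tends to zero.*

Appendix D contains the proof, and Appendix E discusses earlier work.

## CONCLUSION

In both examples, a fixed step turns the critic's freedom to choose its frequency into a source of error. For the even starts of Theorem 1, a KL weight below $1/4$ forces the limiting loss to be of the worst order that the cap permits.

The results concern exact single-frequency critics, and say nothing about mixtures of tied critics or about finitely many particles. The circle results require even starts and leave $\lambda=1/4$ undecided. Theorem 2 does not describe the run after its excursion, and we do not claim that the exponents in Theorem 3 are sharp.

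## A PROOF OF THEOREM 1

In Appendices A and B, constants depend only on $\lambda$, and $\epsilon$ is chosen small after all other constants.

The iteration preserves evenness, so $z_m=\hat\mu(m)$ is real, with $z_{-m}=z_m$ and $z_0=1$. Put $a_m=\eta m^2$ and $q_m=e^{-\lambda a_m}$. A *step* $(n,s)$ uses the critic $s\cos nx$, where $s=\pm1$. In a run, $sz_n=D_\Omega(\mu)$. For a step from $\mu$, write

$$a=a_n\le\epsilon,\qquad\rho=\max\{D_\infty(\mu),\,a,\,a/\lambda\},\qquad V=\sum_{m\ge1}m^5|z_m|.$$

Primes denote values after the step. The transport map is $x+s\eta n\sin nx$, so the Jacobi-Anger expansion gives

$$z_m'=q_m\sum_{j\in\mathbf Z}J_j(sb)\,z_{m+jn},\qquad b=\eta mn.\tag{4}$$

We use the elementary bounds

$$|J_j(b)|\le\frac{(|b|/2)^{|j|}}{|j|!},\qquad\sum_j|J_j(b)-1_{j=0}|\le e^{|b|}-1,\qquad q_me^{|b|}\le e^{a/(4\lambda)}.\tag{5}$$

In particular, $|J_j(ja)|\le(ea/2)^{|j|}$.

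**Lemma 1** (One step)**.** *A step with $sz_n\ge0$ has the following properties, for $m\ge1$.*

*(i) $z_m'=q_m\big(z_m-\frac{sa}21_{m=n}\big)+O(\eta mn\rho)$.*

*(ii) $|z_m'|\le e^{a/(4\lambda)}D_\infty+Ca^2$ for $m\ne n$, and $D_\infty'\le(1+Ca)\rho$.*

*(iii) $V'\le V-n^5q_n\min\{\frac a2,\,2|z_n|-\frac a2\}+Can^5\big(a+\sum_{l\ge1}|z_l|\big)$.*

*Proof.* In (4), the term containing $z_0$ equals $-q_nsa/2+O(a^3)$ for $m=n$. It has modulus at most $(ea/2)^j$ for $m=jn$, and is absent otherwise. Applying (5) to the remaining terms gives (i) and (ii).

For (iii), sum over all $m\in\mathbf Z$ and divide by two. The $z_0$ terms with $|m|\ge2n$ contribute $O(n^5a^2)$. At $|m|=n$, the diagonal and $z_0$ terms together have modulus at most $q_n\big||z_n|-a/2\big|+Ca^2$. This gives the negative term in (iii). Every other diagonal term is at most $q_m|z_m|$.

It remains to bound the coefficient $M(m,l)$ of $z_l$, for $l=m+jn\ne0$ and $j\ne0$. With $u=|m|/n$,

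$$|M(m,l)|\le4^{1-|j|}au\,e^{4au-\lambda au^2}\le C4^{-|j|}\min\{au,\sqrt a\}.$$

With $t=|l|/n$ we have $u\le t+|j|$, and hence

$$\sum_{m\ne l}|m|^5|M(m,l)|\le Cn^5(1+t)^5\min\{a(1+t),\sqrt a\}.$$

For $t$ above a large constant, this is absorbed by the damping $(1-q_l)|l|^5\ge cn^5t^5\min\{at^2,1\}$. For smaller $t$ it is at most $Can^5$. $\square$

A *round trip* is the step $(n,s)$ followed by $(n,-s)$. Define

$$z_n^*=\frac{sa}4,\qquad z_{2n}^*=\frac a{16\lambda},\qquad z_m^*=0\quad\text{for all other }m\ge1 .$$

**Lemma 2** (Round trips)**.** *Let $z^{(j)}$ be the coefficients after $j$ round trips from an even measure. Uniformly in $j\ge0$:*

*(i) $\sup_{m\ge1}|z_m^{(j)}|\le(1+Ca)\rho$.*

*(ii) $z_m^{(j)}=q_m^{2j}z_m+(1-q_m^{2j})\big(z_m^*+O(a\rho)\big)$ for $m\ge n/2$.*

*(iii) $|z_m^{(j)}|\le|z_m|+Ca\rho\min\{1,aj\}$ for $1\le m<2n$ with $m\ne n$.*

*Proof.* Let $R$ be the matrix of a round trip. Put $E(m,l)=R(m,l)-q_m^21_{m=l}$ and $d_m=\min\{1,a+a_m\}$. Entries vanish unless $l\equiv m\pmod n$. We first show that

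$$|E(m,m+pn)|\le Ca\,d_m\,e^{-|p|}.\tag{6}$$

Each heat step adds an independent copy of $\zeta\sim N(0,2\lambda\eta)$. For a particle started at $x$, the mean of $e^{imX}$ after a round trip is $e^{imx}\Phi_m(nx)$, where

$$\Phi_m(y)=q_m\mathbf E\big[e^{im\zeta}e^{isbS(\zeta)}\big],\qquad S(\zeta)=\sin y-\sin(y+sa\sin y+n\zeta).$$

Let $|\mathrm{Im}\,y|\le1$. If $|b|\le1$, shifting the Gaussian contour gives $\Phi_m=q_m^2\mathbf Ee^{isb\tilde S}$, with $\tilde S=S(\zeta+2i\lambda\eta m)$. Here $|\tilde S|\le C$. Also $|\mathbf E\tilde S|\le C(a+|b|)$, because $\mathbf E\sin(u+n\zeta)=e^{-\lambda a}\sin u$. Since $b^2=aa_m$,

$$|\Phi_m-q_m^2|\le Cq_m^2|b|(a+|b|)\le Cad_m .$$

If $|b|>1$, then $d_m=1$ and $|\Phi_m|+q_m^2\le2e^{C|b|-\lambda b^2/a}\le Ca$. Cauchy's estimate on the strip now gives (6).

Next we compute $R(pn,0)$, the effect of a round trip on the uniform measure. After the first step, the coefficients $w_p$ at frequency $pn$ satisfy

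$$w_0=1,\qquad w_1=-sq_n\tfrac a2+O(a^3),\qquad w_2=\tfrac{a^2}2+O(a^3),\qquad|w_p|\le(ea/2)^{|p|}.$$

Applying (4) with the sign $-s$ gives

$$R(n,0)=sq_n(1-q_n)\tfrac a2+O(a^3),\qquad R(2n,0)=\tfrac{a^2}2-\tfrac{a^2}2+\tfrac{a^2}2+O(a^3).$$

For $p\ge3$, it gives $|R(pn,0)|\le(ea/2)^p\sum_{h\in\mathbf Z}(p/e)^{|h|}/|h|!\le2(2a)^p$.

We have $1-q_m^2\ge cd_m$ for $|m|\ge n/2$. Thus one round trip satisfies

$$\begin{aligned}z_m^{(1)}&=q_m^2z_m+(1-q_m^2)\big(z_m^*+O(aD_\infty)\big)+O(a^3)&&(m\ge n/2),\\|z_m^{(1)}|&\le|z_m|+Ca^2D_\infty&&(1\le m<n/2).\end{aligned}\tag{7}$$

The low modes also need a bound uniform in time. Fix $1\le m<n/2$ and set $M_l=\max_{0\le h\le j}|R^h(m,l)|$ for $l\in m+n\mathbf Z$. These numbers are summable by (6). Moreover $M_m\le1$, because $R^h(m,m)$ is a Fourier coefficient of a function bounded by one.

For $l\ne m$ we have $|l|>n/2$. The recursion $R^{h+1}=R^hR$ gives

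$$M_l\le\frac1{1-q_l^2}\sum_uM_u|E(u,l)|.$$

Sum over $l\ne m$, using (6) and $d_u\le C(1+p^2)d_{u+pn}$. We obtain $\sum_{l\ne m}M_l\le Ca\sum_uM_u$, and hence $\sum_{l\ne m}M_l\le Ca$. Since $0\notin m+n\mathbf Z$,

$$|z_m^{(j)}|\le|z_m|+Ca\rho.\tag{8}$$

Let $\bar D$ be the largest value of $D_\infty$ among $z^{(0)},\dots,z^{(j)}$. Iterating the first line of (7) and using (8) gives $\bar D\le\rho+Ca(\rho+\bar D)$. This proves (i). Inserting (i) into (7), and using (8) once more, proves (ii) and (iii). $\square$

Call a step *strong* if $D_\Omega\le a/4-Ka\rho$, where $K$ is a large constant fixed in the next proof. Any step with $D_\Omega\le a/6$ and $D_\infty=O(\epsilon)$ is strong. Say that a run *locks* if it eventually alternates between $(n,1)$ and $(n,-1)$ for some $n$.

**Lemma 3** (Cascade)**.** *A run that makes a strong step with $D_\infty=O(\epsilon)$ locks.*

*Proof.* Consider the alternating sequence that begins with this step, and put $\ell_j=sz_n^{(j)}$. By Lemma 2(ii),

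$$\ell_j=\ell_0+(1-q_n^{2j})\big(a/4-\ell_0+O(a\rho)\big).$$

Hence

$$\ell_0+c(K-C)a\rho\min\{1,aj\}\le\ell_j\le a/4+Ca\rho .$$

Every other admissible mode $m<2n$ starts with modulus at most $\ell_0$. By Lemma 2(iii), its modulus after $j\ge1$ round trips is less than $\ell_j$, provided $K$ is large.

Midway through a round trip, Lemma 1 gives $-sz_n\ge a/4-Ca\rho$. The other admissible modes below $2n$ then have modulus at most $\ell_0+Ca\rho$, which is smaller. So the run follows the alternating sequence forever, or until it selects some $m\ge2n$.

In the second case, the loss at the preceding step was at most $a/2+Ca\rho$. Lemma 1(i) gives

$$|z_m|\le a/2+C\eta mn\rho\le a_m/6 .$$

Also $D_\infty\le(1+Ca)\rho$. The new step is therefore strong, and the argument repeats.

The successive values of $a$ grow by a factor of at least four, so their sum is at most $4\epsilon/3$. This keeps $D_\infty=O(\epsilon)$ throughout. Since $\Omega$ is finite, the frequency changes only finitely often. $\square$

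Call a step a *descent* if $D_\Omega>a/4+\eta/8$, an *overshoot* if $D_\Omega<a/4-\eta/16$, and *balanced* otherwise.

**Lemma 4** (Approach)**.** *Under (3), some step is not a descent and has $D_\infty\le\epsilon/N^5$, where $N$ is its frequency.*

*Proof.* First suppose $V\le\epsilon$. At a descent,

$$a\le4|z_n|\le4V/n^5,\qquad\sum_{l\ge1}|z_l|\le n|z_n|+V/n^5\le2V/n^4 .$$

Lemma 1(iii) gives $V'\le V-\eta n^5/8+C\epsilon\eta n^5\le V-\eta/16$. So there is a first step that is not a descent, and $V\le\epsilon$ there. At that step, $|z_m|\le|z_N|\le\epsilon/N^5$ for $1\le m\le N$, and $|z_m|\le\epsilon/N^5$ for $m>N$.

Now suppose $\eta\Omega^{14}\le\epsilon^3$. The entropy $\kappa_k=\mathrm{KL}(\mu_k\|\nu)$ is finite for $k\ge1$. The transport map changes it by

$$-\int\log(1+sa\cos nx)\,\mathrm d\mu_k\le-aD_\Omega+\tfrac{a^2}4(1+z_{2n})+a^3\le a^2.\tag{9}$$

The logarithmic Sobolev inequality on the circle (Weissler, 1980) gives $\mathrm{KL}(P_t\mu\|\nu)\le e^{-2t}\mathrm{KL}(\mu\|\nu)$. Thus eventually $\kappa_k\le C\eta\Omega^4$. By Pinsker's inequality, from then on

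$$D_\infty\le C\sqrt\eta\,\Omega^2\le\epsilon/\Omega^5 .$$

After that time, (9) is at most $-\eta^2/8+C\epsilon\eta^2$ at each descent. Since $\kappa_k\ge0$, not all later steps are descents. $\square$

**Lemma 5** (Locking)**.** *Under (3), the run locks.*

*Proof.* Start at the step given by Lemma 4. If $D_\Omega\le a_N/6$, this step is strong and Lemma 3 applies. Otherwise $a_N\le6\epsilon/N^5$. For a large constant $C_1$, set

$$\rho_*=2\rho=O(\epsilon/N^5),\qquad\sigma=C_1a_N\rho_*=O(\epsilon\eta/N^3).$$

Divide the run before its first overshoot into *moves*. A move is either one descent or a maximal sequence of balanced steps. We show by induction that the following hold for the first $40N^3$ moves.

(a) All frequencies are at most $N$, and $D_\infty\le\rho_*$.

(b) Between moves, $y_m:=\max\{|z_m|,\,a_m/4+\eta/10\}\le a_N/4+\eta/7$ for $1\le m\le N$.

Initially $y_m\le a_N/4+\eta/8$. Under (a) and (b), the loss before any step of a move is at most $a_N/4+\eta/7$. Lemma 1(i) then gives, for $N<m\le\Omega$,

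$$|z_m'|\le a_N/4+\eta/7+\eta m/100<a_m/4-\eta/16.\tag{10}$$

So a frequency above $N$ can be selected only as an overshoot.

By Lemma 1(i), a descent at $n$ lowers $y_n$ by at least $\eta/40$. It raises each other $y_m$ by at most $\sigma$.

A balanced step at $n$ reverses the sign of $z_n$. Afterwards, $\max_{1\le m\le N}|z_m'|$ is within $\eta/8+\sigma$ of $a_n/4$. Distinct values of $a_m/4$ differ by at least $3\eta/4$. Consecutive balanced steps therefore alternate at one frequency. If such a move is infinite, the run locks.

Otherwise, Lemma 1 applied to the last step of the move gives

$$|z_n'|\le a_n/4+\eta/16+\sigma,\qquad|z_{2n}'|\le a_n/4+\eta/8+\sigma\quad\text{if }2n\le N.$$

Thus $y_n$ and $y_{2n}$ do not increase. By Lemmas 1 and 2, the whole move raises each other $y_m$ by at most $\sigma$.

Each move multiplies $\max\{D_\infty,a_N,a_N/\lambda\}$ by at most $1+Ca_N$. Since $N^3a_N=O(\epsilon)$ and $N^3\sigma=O(\epsilon\eta)$, the induction closes.

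Of any two consecutive moves, at least one is a descent. So $40N^3$ completed moves would lower $\sum_my_m$ by at least

$$\frac{40N^3-1}2\cdot\frac\eta{40}-40N^4\sigma>\frac38\eta N^3 .$$

This exceeds the initial value of the sum, which is impossible. Hence the run locks or reaches an overshoot with $D_\infty\le\rho_*$.

Let $m$ be the frequency of that overshoot. If $m\le2N$, its margin $\eta/16$ exceeds $4Ka_m\rho_*$, so it is strong. If $m>2N$, then (10) gives $|z_m|\le a_m/6$, so it is strong again. Lemma 3 applies in both cases. $\square$

**Proof of part 1.** By Lemma 5, the run locks at some frequency $n$. The heat kernel is bounded below. By Doeblin's theorem, the iterates between round trips therefore converge in total variation to the unique measure $\bar\mu$ invariant under a round trip.

By uniqueness, $\bar\mu$ is $2\pi/n$-periodic. Applying Lemma 2(ii) to $\bar\mu$ first gives $D_\infty(\bar\mu)=O(a)$, and then

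$$|\hat{\bar\mu}(n)|=\frac a4+O(a^2),\qquad\hat{\bar\mu}(2n)=\frac a{16\lambda}+O(a^2).$$

For $\lambda<1/4$ the second value is larger. Assumption 1 therefore forces $2n>\Omega$.

Rotation by $\pi/n$ exchanges the two steps, so the remaining iterates converge to a rotation of $\bar\mu$. Hence $D_\Omega(\mu_k)\to a/4+O(a^2)$, where $\eta\Omega^2/4<a\le\eta\Omega^2$. $\square$

**Proof of part 2.** Consider the alternating sequence at $n=1$ from the given start, for which $\rho=O(\eta)$. Lemmas 1 and 2 give, at time $k$,

$$z_1=(-1)^k\frac\eta4+O(\eta^2),\qquad|z_m|\le\frac\eta{16\lambda}+O(\eta^2\Omega)\quad(2\le m\le\Omega).$$

Since $\lambda>1/4$ and $\eta\Omega\le\epsilon$, frequency one is always the unique maximizer. This sequence is therefore the run. $\square$

## B PROOF OF THEOREM 2

Suppose a step $(n,s)$ has $D_\infty\le a/6$ and $a\le\epsilon$, so that $\rho=O(a)$. Put $\ell_j=sz_n^{(j)}$ along the alternating sequence.

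Since $\lambda<1/4$, Lemma 2(ii) gives an index $j_*\le C/a$ with $z_{2n}^{(j_*)}>\ell_{j_*}$. It also gives $\ell_j\le a/4-ca$ for all $j\le j_*$.

Suppose the run selects $(n,s)$ after $j<j_*$ round trips. One step later, Lemma 1 gives

$$-sz_n\ge a/2-\ell_j-Ca^2,\qquad|z_m|\le\ell_j+Ca^2\quad(m\ne n).$$

So the run completes the round trip. By (7), $\ell_{j+1}\ge\ell_j+ca^2$, whereas $|z_m^{(j+1)}|\le\ell_j+Ca^3$ for $m\notin\{n,2n\}$. The next frequency is thus $n$ or $2n$.

It follows that $2n$ is selected within $2j_*$ steps. At that time the loss is at most $a/4+Ca^2\le a_{2n}/6$, so the argument repeats.

The run therefore reaches a step with $a\in(\epsilon/4,\epsilon]$ and $D_\infty\le a/6$. The number of steps needed is a geometric sum bounded by $C/\eta$. After that step,

$$|z_n|\ge a/2-a/6-Ca^2\ge a/4>\epsilon/16.\qquad\square$$

## C PROOF OF THEOREM 3

Constants are now absolute. We choose $\delta$ small and then $\eta_0$ small. Write $D_k=D_\infty(\mu_k)$ and $w_k=W_2(\mu_k,\gamma)$.

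For step $k$, put $f=f_k$, $r=r_k=|\omega_k|>0$, $a=\eta r^2$ and $T=id-\eta\nabla f$. For functions of the coordinate along $\omega_k$, we use the one-dimensional marginals in that direction. Thus $f(x)=\cos(rx+\theta)$ and $T(x)=x+\eta r\sin(rx+\theta)$.

**Lemma 6.** *If $D_k,D_{k+1}\le\delta\sqrt\eta$, then $a\le C\delta\sqrt\eta$.*

*Proof.* We may assume $r\ge\eta^{-1/5}$, since otherwise $a\le\eta^{3/5}$. Then $\Lambda:=D_k+D_{k+1}+e^{-r^2/8}\le3\delta\sqrt\eta$. As in (4),

$$\hat\mu_{k+1}(\xi)=\sum_jJ_j(\eta r\xi)e^{ij\theta}\hat\mu_k(\xi+jr).$$

If $a\le1$, taking $\xi=r$ gives $C\Lambda\ge J_1(a)\ge a/3$, as required.

Suppose $a>1$. Taking $\xi=\min\{1,1/(\eta r)\}$ gives

$$C\Lambda\ge\big(1-J_0(\eta r\xi)\big)\hat\gamma(\xi)\ge c\min\{1,\eta a\}.\tag{11}$$

The phase $y=rx+\theta\bmod2\pi$ moves by $y\mapsto y+a\sin y$, which has a critical point. The arc of half-length $h=1/(4a)$ around this point maps into an arc of half-length $ah^2/2$.

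Under both $\mu_k$ and $\mu_{k+1}$, the nonconstant Fourier coefficients of the phase are at most $\Lambda$. A triangle function of height one and half-width $h$ has mean $h/(2\pi)$, and the moduli of its Fourier coefficients sum to one. Testing the two arcs with triangle functions gives

$$\frac h{2\pi}-\Lambda\le2\Big(\frac{ah^2}{2\pi}+\Lambda\Big).$$

Thus $\Lambda\ge c/a$. Together with (11), this gives $\Lambda\ge c\sqrt\eta$, a contradiction. $\square$

For a function $g$, put $\psi(g)=\int(g-g\circ T)\,\mathrm d\mu_k$. By the triangle inequality, $\psi(g)\le D_k+D_{k+1}$ for every cosine $g$.

**Lemma 7.** *If $w_k\le\eta^{3/4}$ and $r\le\eta^{-1/4}$, some cosine $g$ satisfies $\psi(g)\ge\psi(f)+c\eta\min\{1,r^2\}$.*

*Proof.* We use the fact that $|u'|\le M(1+|x|)$ implies $|\int u\,\mathrm d(\mu_k-\gamma)|\le CMw_k$.

First let $r\le r_0$, for a small constant $r_0$. Put $v=r(|\sin\theta|+r)$, so that $|f'|+|f''|\le2v(1+|x|)$. Direct integration gives

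$$\Big|\int e^{ix}f'\,\mathrm d\gamma\Big|=re^{-(1+r^2)/2}|\sin(\theta+ir)|\ge cv .$$

For a suitable cosine $g$ of frequency one, Taylor's formula gives $\psi(g)\ge\eta(c-Cw_k)v-C\eta^2v^2$. It also gives $\psi(f)\le C\eta v^2$. Since $r^2\le v\le2r_0$, the claim follows.

Now let $r\ge r_0$ and $g_u(x)=\cos(ux+\theta)$. Define

$$B(u)=\int g_u'f'\,\mathrm d\gamma=\frac{ur}2\Big(e^{-(u-r)^2/2}-\cos2\theta\;e^{-(u+r)^2/2}\Big).$$

Then

$$B'(r)=\frac r2\Big(1-\cos2\theta\,(1-2r^2)e^{-2r^2}\Big)\ge cr,$$

and $|B''|\le Cr^2$ on $[r,2r]$. For $u=r+\beta/r$, with $\beta$ a small constant, we obtain $B(u)-B(r)\ge c$.

The difference $h=g_u-f$ satisfies $|h'|\le C(1+|x|)$ and $|h''|\le Cr(1+|x|)$. Therefore

$$\psi(h)\ge\eta\big(B(u)-B(r)\big)-C\eta r^2w_k-C\eta^2r^3\ge c\eta.\qquad\square$$

We now prove the theorem. Suppose that $w_0^2\le\delta\eta^{3/2}$ and $D_k\le\delta\sqrt\eta$ for all $k$. Set $H_k=w_k^2-\eta D_k$.

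Assume inductively that $H_k\le H_0$. Then $w_k^2\le2\delta\eta^{3/2}$, and Lemmas 6 and 7 apply.

Let $(X,G)$ be an optimal coupling of $\mu_k$ and $\gamma$. Expand $\mathbf E|T(X)-G|^2$, and use $f(X)-f(G)\le\nabla f(X)\cdot(X-G)+r^2|X-G|^2/2$. This gives

$$w_{k+1}^2\le w_k^2-2\eta D_k+aw_k^2+\eta^2\|\nabla f\|^2_{L_2(\mu_k)}.$$

Taylor's formula also gives $\psi(f)\ge\eta\|\nabla f\|^2_{L_2(\mu_k)}-a^2/2$. By Lemma 7,

$$H_{k+1}-H_k\le-c\eta^2\min\{1,r^2\}+aw_k^2+\tfrac12\eta a^2\le-\tfrac c2\eta^2\min\{1,r^2\}.$$

The last inequality uses $a\le\min\{\eta r^2,C\delta\sqrt\eta\}$. This closes the induction. Since $H_k\ge-2\eta$, it follows that $r_k\to0$.

To exclude this, fix a smooth compactly supported $\chi$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. By rescaling, the function $\chi(rx/\beta)(f(x)-f(0))$ has a Fourier transform of $L^1$ norm $O(\beta)$. For a small constant $\beta$, its integral against $\mu_k-\gamma$ is thus at most $D_k/2$. Hence

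$$D_k\le4(\mu_k+\gamma)(|x|>\beta/r)\le Cr^2w_k^2+Ce^{-c/r^2}.$$

For large $k$ this is at most $C\eta^{3/2}r_k^2$. Since $\psi(f)\ge0$ when $a\le2$, Lemma 7 now gives

$$c\eta r_k^2\le D_k+D_{k+1}\le C\eta^{3/2}(r_k^2+r_{k+1}^2).$$

For small $\eta$ this forces $r_{k+1}\ge2r_k>0$, contradicting $r_k\to0$.

The second assertion follows by restarting the run at any iterate. $\square$

## D PROOF OF PROPOSITION 1

We use the notation of Appendix C with $\eta=\eta_k$. Then $a\le1/2$, so $T$ is a diffeomorphism with Jacobian $1+af$.

The function $t\mapsto\int f(tx)\,\mathrm d(\mu_k-\gamma)$ is maximal at $t=1$. Differentiating it and integrating by parts gives

$$\int x\cdot\nabla f\,\mathrm d\mu_k=\int x\cdot\nabla f\,\mathrm d\gamma=-r^2\int f\,\mathrm d\gamma .$$

The step therefore changes the KL divergence by

$$\int\Big(-\log(1+af)-\eta\,x\cdot\nabla f+\tfrac{\eta^2}2|\nabla f|^2\Big)\mathrm d\mu_k\le-aD_k+a^2+\frac{\eta a}2\le-\frac3{16}D_k^2\frac{r^2}{1+r^2}.$$

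Talagrand's inequality (1996) states that $W_2^2(\mu,\gamma)\le2\mathrm{KL}(\mu\|\gamma)$. Hence $D_k\le rw_k\le r\sqrt{2\kappa}$. Since $D_k\le2$, we get $r^2/(1+r^2)\ge D_k^2/(4+2\kappa)$. Summing over $k$ proves the claim. $\square$

## E BACKGROUND AND RELATED WORK

Sriperumbudur et al. (2009) maximize the MMD over a family of kernels, and Ansari et al. (2020) learn the frequencies of a characteristic-function loss. Arbel et al. (2019) analyze descent on the squared MMD with a fixed smooth kernel. Galashov et al. (2024) and Chen et al. (2024) show benefits of adapting the kernel. Chizat et al. (2026) and Rosenzweig et al. (2026) study convergence and its obstructions for continuous-time flows with fixed Sobolev and energy kernels. We know of no earlier lower bound for descent in which the frequency is re-optimized at every step.

The closest negative result is that of Xu & Li (2025). They show that forward Euler on the KL divergence can fail through loss of regularity. That mechanism is absent here, because our KL step is exact or omitted. The quantity $\eta\Omega^2$ has the form of the classical worst-case error of a fixed-step subgradient method (Shor, 1985). Theorem 1 identifies the KL weights for which every start covered by (3) attains this order.

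Two ideas in the proofs have finite-dimensional precedents. The residual of a round trip is the usual second-order drift of Euler's method (Barrett & Dherin, 2021), and drift caused by period-two oscillation also appears in Damian et al. (2023). The function $W_2^2-\eta D_\infty$ was suggested by the energy argument of Goles & Olivos (1980) for period-two behavior in symmetric threshold dynamics.
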